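# l∞-Consensus of Tree Metrics

Claude

*Autonomous unpublished manuscript*

Given several tree metrics on a set of $n$ elements, the problem of $l_\infty$-consensus asks for a tree metric whose largest $l_\infty$-distance to them is minimum. For ultrametrics, and for trees with the same distances to a base point, the optimal error is known to be half the diameter of the data. We show that for arbitrary tree metrics it can be the whole diameter. For two trees, the worst-case ratio of the optimal error to their distance is $1-\Theta(1/n)$. Deciding whether some tree metric lies exactly halfway between two given ones is NP-complete. On the positive side, any two trees can be rooted so that the distances to the roots differ by at most half the distance between the trees. For every fixed $\zeta>0$, this leads to a polynomial $(3/2+\zeta)$-approximation algorithm for the consensus of any number of tree metrics.

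## 1. INTRODUCTION

A consensus problem asks for one object that represents several objects of the same kind. If the objects form a finite subset $A$ of a set $K$ of vectors, an $l_\infty$-*consensus* is a vector $t\in K$ minimizing the error
$$\delta(A,t)=\max_{t'\in A}\|t-t'\|,$$
where $\|\cdot\|$ is the $l_\infty$-norm. Let $\Delta$ be the diameter of $A$. No error is below $\Delta/2$, and every member of $A$ has error at most $\Delta$. Returning one of the inputs is therefore a 2-approximation.

Ultrametrics illustrate the most favorable case. Chepoi and Fichet (2000, Corollary 4) observed that if $K$ is closed under joins and under adding constants, then the join of $A$, lowered by $\Delta/2$, is a consensus with error $\Delta/2$. Their argument covers ultrametrics, and also trees with prescribed distances to a base point. Gasparovic *et al.* (2019) constructed centers and geodesics for labeled merge trees, which are rooted and are compared through the heights of common ancestors. Comăneci and Joswig (2024) developed a median consensus for ultrametrics.

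Additive trees obtained from different subjects or different genes need not have a root, or agree on the distances to any element. For such trees the $l_\infty$ literature deals with fitting one arbitrary distance. This problem is NP-hard and admits a 3-approximation (Agarwala *et al.*, 1999), and its solution sets were studied by Bernstein and Long (2017). Finding a tree metric between two arbitrary bounds is NP-complete (Farach, Kannan, and Warnow, 1995). These results do not say what happens when the data are themselves trees. In the different geometry of Billera, Holmes, and Vogtmann (2001), two trees always have a midpoint, and it can be found in polynomial time (Owen and Provan, 2011).

In this paper we ask how much of the consensus result of Chepoi and Fichet survives without a base point. In the worst case nothing does. A consensus can be no better than an input tree, and asymptotically this already happens for two trees (Section 3). Recognizing the pairs of trees with optimal error $\Delta/2$ is NP-complete (Section 4). Nevertheless, a fixed-point argument provides approximately common roots (Section 2). With these roots, repeated computation of subdominants gives an approximation factor arbitrarily close to $3/2$ (Section 5). We know of no earlier factor below 2 for this problem.

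## 2. GENERAL RESULTS

Let $X$ be a set of $n\ge3$ elements, and let $\mathscr D$ be the space of symmetric real functions on pairs of distinct elements. We write $\prec$ for the pointwise order and identify a number with the corresponding constant function. A *path* is a sequence of distinct elements of $X$, and its *edges* are its consecutive pairs.

Let $\mathscr U$ consist of all $d\in\mathscr D$ such that $d(x,y)\le\max\{d(x,z),d(y,z)\}$ for distinct $x,y,z$. If $d\in\mathscr U$, then every path from $x$ to $y$ has an edge $zz'$ with
$$d(x,y)\le d(z,z').\tag{1}$$
Every $d\in\mathscr D$ has a *subdominant* $d_*$, the greatest member of $\mathscr U$ below $d$. The value $d_*(x,y)$ is the minimum, over all paths from $x$ to $y$, of the largest value of $d$ on an edge. The map $d\mapsto d_*$ is isotone, commutes with adding constants, and can be computed in $O(n^2)$ operations (Gower and Ross, 1969).

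A *tree metric* is a metric satisfying the 4-point condition, with zero distances allowed. It is realized by a tree $T$ with positive edge lengths, the elements of $X$ being placed at vertices so that every vertex of degree at most two is occupied (Buneman, 1974). This tree has $O(n)$ vertices and can be built in $O(n^2)$ operations. We regard its edges as segments. For any point $p\in T$, the *height function* $h_p\in\mathbb R^X$ gives the distances from $p$ to the elements.

For $d\in\mathscr D$ and $h\in\mathbb R^X$, put
$$d^h(x,y)=d(x,y)-h(x)-h(y).$$
The first lemma is a form of the transform of Farris, Kluge, and Eckardt (1970); compare Lemma 2 of Chepoi and Fichet (2000).

**LEMMA 1.** *A function $t\in\mathscr D$ is a tree metric if and only if some $h\in\mathbb R^X$ satisfies $t^h\in\mathscr U$ and $|h(x)-h(y)|\le t(x,y)$ for all $x\ne y$. Every height function of a tree metric has these two properties.*

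*Proof.* For $h=h_p$, the two properties are the 4-point condition and the triangle inequality involving $p$.

Conversely, members of $\mathscr U$ satisfy the 4-point condition for distinct elements, and adding $h(x)+h(y)$ does not affect this condition. Clearly $t$ is nonnegative. Given distinct $x,y,z$, we may assume $t^h(x,y)\le t^h(x,z)$. Then
$$t(x,y)\le t(x,z)+h(y)-h(z)\le t(x,z)+t(y,z).\qquad∎$$

From now on $A=\{t_1,\dots,t_k\}$ is a set of tree metrics on $X$. Its pointwise minimum is $u$, its pointwise maximum is $v$, and its diameter is $\Delta=\|v-u\|$. Let $\varepsilon$ be the minimum of $\delta(A,t)$ over all tree metrics $t$. Note that $\delta(A,t)\le c$ means $v-c\prec t\prec u+c$.

**LEMMA 2.** *Suppose that $h\in\mathbb R^X$ and $c\in\mathbb R$ satisfy*
$$v^h\prec(u^h)_*+2c,\tag{2}$$
$$h(y)-h(x)\le u(x,y)+c\quad\text{for all }x\ne y.\tag{3}$$
*Then the function $t$ defined by $t^h=(u^h)_*+c$ is a tree metric, and $\delta(A,t)\le c$.*

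*Proof.* By (2), $v-c\prec t\prec u+c$. For $x\ne y$ there is $z\ne x$ with $(u^h)_*(x,y)\ge u^h(x,z)$. By (3),
$$t(x,y)\ge u(x,z)+c-h(z)+h(y)\ge h(y)-h(x),$$
so Lemma 1 applies. ∎

If all the trees share a height function $h$, then $v^h\in\mathscr U$, and Lemma 2 applies with $c=\Delta/2$. This is essentially the case treated by Chepoi and Fichet.

In general there is no common height function. If $\|t-t'\|\le\eta$, rooting both trees at an element of $X$ gives heights that differ by at most $\eta$. By the extension theorem of Lang, Pavón, and Züst (2013), this bound can be met for any prescribed root of the first tree. Choosing both roots halves it.

**PROPOSITION 1.** *Let $t,t'$ be tree metrics with trees $T,T'$, and let $\|t-t'\|\le\eta$. Then there are points $p\in T$ and $q\in T'$ whose height functions satisfy $\|h_p-h'_q\|\le\eta/2$. The point $p$ can be chosen within distance $\eta$ of a vertex of $T$.*

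*Proof.* For $p\in T$, consider the function
$$\alpha_p(q)=\max_{x\in X}\,\bigl(h'_q(x)-h_p(x)\bigr),\qquad q\in T'.$$
Along every segment of $T'$ it is convex and piecewise linear, with slopes $\pm1$. Hence it has a unique minimizer $q(p)$. By uniqueness and compactness, $q(p)$ is continuous in $p$.

The elements attaining the maximum at $q=q(p)$ cannot all lie in one component of $T'\setminus\{q\}$, since a small move into that component would decrease $\alpha_p$. So $q$ lies between two such elements $x,y$, possibly equal, and
$$2\alpha_p(q)=t'(x,y)-h_p(x)-h_p(y)\le t'(x,y)-t(x,y)\le\eta.$$
Thus $h'_{q(p)}\prec h_p+\eta/2$. Symmetrically, there is a continuous map $q\mapsto p(q)$ with $h_{p(q)}\prec h'_q+\eta/2$. A finite tree is a retract of a disk, so by Brouwer's theorem the composite map of $T$ has a fixed point $p$. The pair $p,q(p)$ proves the first assertion.

Among all pairs with $\|h_p-h'_q\|\le\eta/2$, choose one with $p$ closest to the vertex set of $T$. Suppose that this distance exceeds $\eta$. The edge containing $p$ splits $X$ into two parts. For $x,y$ in the same part, possibly equal, we have $h_p(x)+h_p(y)-t(x,y)>2\eta$, and therefore
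$$h'_q(x)+h'_q(y)-t'(x,y)>0.$$
So each part lies in a single component of $T'\setminus\{q\}$. These two components are different, because $X$ spans $T'$. Move $p$ slightly toward the nearer end of its edge, and move $q$ by the same amount toward the same part. This leaves $h_p-h'_q$ unchanged, contrary to the choice of $p$. ∎

## 3. THE ERROR OF A CONSENSUS

Our lower bounds come from the familiar fact that four subtrees of a tree cannot intersect in the pattern of a chordless cycle.

**LEMMA 3.** *Arrange $X$ in a cycle and divide it into four arcs $P_1,\dots,P_4$, each with at least one edge, consecutive arcs sharing an end. Suppose that $u=0$ on the edges of the cycle, and that $v(x,y)\ge M$ whenever $x,y$ belong to opposite arcs. Then $\varepsilon\ge M/2$.*

*Proof.* Let $T$ be the tree of an optimal consensus $t$, and let $S_i$ be the subtree spanned by $P_i$. Since $t\le\varepsilon$ on the edges of the cycle, every point of $S_i$ is within $\varepsilon/2$ of an element of $P_i$. If $S_1$ and $S_3$ are disjoint, then both $S_2$ and $S_4$ contain the segment joining them. Hence two opposite subtrees meet, and some $x,y$ in opposite arcs satisfy $M-\varepsilon\le t(x,y)\le\varepsilon$. ∎

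**EXAMPLE 1** (error equal to the diameter). Take a cycle of 12 elements, divided into four arcs of three edges. Form $A$ from trees of two kinds.

- For each edge of the cycle, take a star with unit edges in which the two ends of that edge share a leaf, and every other element has its own leaf.
- For each pair $x,y$ in opposite arcs, take a tree with $x,y$ at distance 2 from a center and all other elements at distance 1. The segments from the center to $x$ and to its two neighbors on the cycle share an initial piece of length $1/2$. The same holds for $y$, and there are no other overlaps.

In all these trees, adjacent elements are at distance 0 or 2. Elements two steps apart are at distance 1, 2, or 3, and all other pairs are at distance 2, 3, or 4. So $\Delta=2$, and Lemma 3 with $M=4$ gives $\varepsilon=\Delta$.

For two distinct trees equality is impossible, but only just.

**PROPOSITION 2.** *Any two tree metrics on $n$ elements satisfy*
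$$\varepsilon\le\Bigl(1-\frac1{80n}\Bigr)\Delta.$$
*For every $n=8m-4$ with $m\ge2$, there are two distinct tree metrics on $n$ elements with*
$$\varepsilon\ge\Bigl(1-\frac4{n+4}\Bigr)\Delta.$$

*Proof.* We begin with the example. On the boundary of the square $[0,m]^2$, put one element at each corner and two elements at every other integer point. Let $\xi_1(x),\xi_2(x)$ be the coordinates of $x$. Going around the square arranges these $8m-4$ elements in a cycle.

On the horizontal sides, give color 2 to the edges of length one and color 1 to the edges of length zero. On the vertical sides do the opposite. The colors alternate along the cycle, and the two ends of an edge of color $i$ have the same coordinate $\xi_i$.

The tree $T_i$ is a comb with spine $[0,m]$. For each edge $xy$ of color $i$, attach a tooth of length $(m-1)/2$ at the point $\xi_i(x)$, and place both $x$ and $y$ at its tip. Then $t_i=0$ on the edges of color $i$, and on all other pairs
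$$t_i(x,y)=|\xi_i(x)-\xi_i(y)|+m-1.$$
Hence $\Delta=m$. The sides of the square satisfy Lemma 3 with $M=2m-1$. This gives $\varepsilon\ge m-\frac12$, which is the stated lower bound.

For the upper bound, scale so that $\Delta=2$. By Proposition 1 there are height functions $h_1,h_2$ such that $\varphi=h_1-h_2$ takes values in $[-1,1]$. Put
$$\theta=\frac1{5n},\qquad\gamma=\frac1{20n},\qquad h=\max\{h_1,h_2\}-\theta|\varphi|.$$
It suffices to verify (2) and (3) for $c=2-\gamma/2$.

Write $\psi=1-\varphi$ and $b_i=h_i-h+1-\theta$. The functions $b_i$ take values in $[0,1]$, and
$$\begin{aligned}&b_1=1-\theta\psi,\quad b_2=(1-\theta)\psi&&\text{where }\varphi\ge0,\\&b_1<1-\theta<b_2&&\text{where }\varphi<0.\end{aligned}\tag{4}$$
In particular $h(y)-h(x)\le t_i(x,y)+1$ for both $i$, which gives (3).

Suppose that (2) fails at $x,y$. Put $M=(u^h)_*(x,y)+2$. By symmetry we may assume $t_1^h(x,y)>M+2-\gamma$. Since $\Delta=2$, there is a path $P$ from $x$ to $y$ on whose edges both $t_1^h$ and $t_2^h$ are at most $M$. Define
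$$e_i(z,z')=t_i^h(z,z')-b_i(z)-b_i(z')-M.$$
As $h+b_i$ differs from $h_i$ by a constant, $e_i\in\mathscr U$. Moreover,
$$e_i(z,z')\le-b_i(z)-b_i(z')\quad\text{on the edges of }P.\tag{5}$$
From $t_2\succ t_1-2$ and $b_1-b_2=\varphi$ we also obtain, for all pairs,
$$e_2(z,z')\ge e_1(z,z')-\psi(z)-\psi(z').\tag{6}$$

Call two elements $z,z'$ of $P$ *separated* if $e_1(z,z')>-\gamma$. By (1) and (5),
$$0\ge e_1(x,y)>2-\gamma-b_1(x)-b_1(y)\ge-\gamma.$$
Thus $x,y$ are separated, and $b_1(x),b_1(y)>1-\gamma$. By (4), $\psi(x),\psi(y)<\gamma/\theta=1/4$.

*Claim.* Let $z,z'$ be separated, with $\psi(z),\psi(z')\le s$ and $2s+\gamma+\theta\le1$. Then some element $w$ strictly between them on $P$ has $\psi(w)\le s+\gamma+\theta$.

By (4), $b_1(z)\ge1-\theta>\gamma$, so (5) shows that $zz'$ is not an edge of $P$. By (1), (5), and (6), the subpath from $z$ to $z'$ has an edge $ww'$ with
$$b_2(w)+b_2(w')<\gamma+\psi(z)+\psi(z')\le1-\theta.$$
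By (4), $b_2=(1-\theta)\psi$ at both $w$ and $w'$. It follows that
$$\psi(w)+\psi(w')<\psi(z)+\psi(z')+\gamma+\theta.$$
If both $w,w'$ are interior to the subpath, take the one with smaller $\psi$. Otherwise exactly one of them is $z$ or $z'$; cancel its term and take the other. This proves the claim.

Since $e_1\in\mathscr U$, the element $w$ is separated from $z$ or from $z'$. We thus obtain a separated pair spanning a shorter subpath, with $s$ increased by $\gamma+\theta=1/(4n)$. Starting from $s=1/4$, the claim can be applied $n$ times in succession. This is impossible, because $P$ has fewer than $n$ edges. ∎

Duplicating an element preserves $\Delta$ and does not decrease $\varepsilon$. So the example extends to all $n\ge12$, and we obtain the following result.

**COROLLARY 1.** *The supremum of $\varepsilon/\Delta$ over pairs of distinct tree metrics on $n$ elements is $1-\Theta(1/n)$. In particular, no bound $\varepsilon\le C\Delta$ with $C<1$ independent of $n$ holds, even for two trees.*

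## 4. MIDPOINTS

A *midpoint* of two tree metrics at distance $\Delta$ is a tree metric at distance $\Delta/2$ from each. Its existence is a problem in NP, since for a given tree shape it amounts to a system of linear inequalities in the edge lengths.

**PROPOSITION 3.** *Deciding whether two tree metrics have a midpoint is NP-complete. It is NP-hard to approximate the $l_\infty$-consensus of two tree metrics within any factor smaller than $85/84$. Both statements hold when the distances between distinct elements are integers from 18 to 36.*

*Proof.* We reduce from 3-SAT in which every clause has three distinct variables and every literal occurs exactly twice. This problem is NP-complete (Berman, Karpinski, and Scott, 2003; Darmann and Döcker, 2021).

*Construction.* The set $X$ is partitioned into gadgets.

- A variable gadget has weight $q=3$. It contains one *terminal* for each of its two literals, and each terminal has its own *negative companion*.
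- A clause gadget has weight $q=2$. It contains one terminal for each of its three occurrences of literals, and each terminal has its own *positive companion*.
- There are three one-element gadgets $a,a_1,a_2$, of which $a_1,a_2$ are negative.

Terminals and $a$ have no sign. We define two hierarchies on $X$ by listing their clusters, with levels.

| First hierarchy | Level |
|---|---|
| a clause gadget | 4 |
| a clause terminal and its companion | 14 |
| the two companions of a variable gadget | 6 |
| $\{a,a_1\}$ | 6 |

| Second hierarchy | Level |
|---|---|
| a variable gadget and the four clause terminals of its occurrences | 6 |
| a *literal cluster*: the terminal of a literal, its companion, and the two clause terminals of its occurrences | 8 |
| the terminal of a literal and its companion | 15 |
| the three companions of a clause gadget | 4 |
| $\{a,a_2\}$ | 6 |

The *level* of a pair in a hierarchy is the largest level of a cluster containing it, or 0 if there is none. Minus the level is a member of $\mathscr U$.

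Let $s_1(x,y)$ be the level in the first hierarchy, plus 6 for each negative element among $x,y$. Let $s_2(x,y)$ be the level in the second hierarchy, plus 6 for each positive element. Put $t_i=36-s_i$. The next table lists all the values of $s_1,s_2$, together with the interval
$$I=[\max\{s_1,s_2\}-12,\ \min\{s_1,s_2\}].$$

| Pair | $s_1,s_2$ in some order | $I$ |
|---|---|---|
| **In one gadget** | | |
| two terminals | $0,\ 2q$ | $[2q-12,0]$ |
| a terminal and its companion | $6,\ 12+q$ | $[q,6]$ |
| a terminal and another companion | $2q,\ 6$ | $[-6,2q]$ |
| two companions | $2q,\ 2q+12$ | $\{2q\}$ |
| **In different gadgets** | | |
| same sign | $0,\ 12$ | $\{0\}$ |
| opposite signs | $6,\ 6$ | $[-6,6]$ |
| $a$ and $a_1$, or $a$ and $a_2$ | $6,\ 12$ | $[0,6]$ |
| a clause terminal and the companion of its literal | $6,\ 8$ | $[-4,6]$ |
| a clause terminal and the companion of the opposite literal | $6,\ 6$ | $[-6,6]$ |
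| any other pair with exactly one signed element | $0,\ 6$ | $[-6,0]$ |
| two terminals in one literal cluster | $0,\ 8$ | $[-4,0]$ |
| any other unsigned pair | $0,0$ or $0,6$ | $[-12,0]$ or $[-6,0]$ |

Thus $t_1,t_2$ take values in $[18,36]$, they are tree metrics by Lemma 1, and $\Delta=12$. For any $t$, write $s=30-t$. For $\eta\ge0$, we have $\delta(A,t)\le6+\eta$ if and only if every value of $s$ is within $\eta$ of the corresponding interval $I$.

*A satisfying assignment gives a midpoint.* Join each clause having two false literals to the variables of these literals. Such clauses have degree two, and variables have degree at most two. By Hall's theorem, these clauses can be matched to distinct adjacent variables.

Choose one *low* terminal in each variable or clause gadget. In a variable gadget, it is the terminal of the true literal. In a clause gadget, it is the false occurrence not used by the matching, if there is one, and is arbitrary otherwise. Define $g=1$ on low terminals, $g=q$ on the other terminals, and $g=0$ elsewhere.

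Consider a third hierarchy. The union of two matched gadgets has level 1, a variable or clause gadget has level $q+1$, and that gadget without its low terminal has level $2q$. Let $\ell$ be its level function, and put
$$s(x,y)=\ell(x,y)-g(x)-g(y).$$
Then $t=30-s$ is a tree metric, by Lemma 1 with $h=g$. We check that $s$ lies in $I$ for every pair.

Inside a gadget, $s$ equals 0 on two terminals, $q$ on a terminal and a companion, and $2q$ on two companions, as required.

Between different gadgets, $\ell$ is 0 or 1. Here $s=0$ on pairs of the same sign and on the pairs $a,a_i$, while $s\in\{0,1\}$ on pairs of opposite signs. On all remaining pairs $-6\le s\le0$, and $s\ge-4$ unless $g(x)+g(y)\ge5$. Inside a literal cluster, this sum reaches 5 only for the terminal of a false literal and an occurrence of it that is not low. Their gadgets are matched, so $s=1-5=-4$. Hence $t$ is a midpoint.

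*A good consensus gives a satisfying assignment.* Let $t$ be a tree metric with $\delta(A,t)\le6+\eta$, where $0\le\eta<1/14$. On $X\setminus\{a\}$, define
$$g(x)=-s(a,x),\qquad\ell(x,y)=s(x,y)+g(x)+g(y).$$
By Lemma 1 with root $a$, the function $-\ell$ satisfies the ultrametric inequality. So $\ell(x,y)$ is at least the minimum of $\ell$ along any path from $x$ to $y$ in $X\setminus\{a\}$.

The table gives $g\ge-\eta$ on companions, and $g(a_1),g(a_2)\le\eta$. For a negative companion $x$, the path $a_1,x,a_2$ yields
$$g(a_1)+g(a_2)+\eta\ge\ell(a_1,a_2)\ge\min\{g(a_1),g(a_2)\}+g(x)-\eta.$$
Hence $g(x)\le3\eta$. Consequently, negative companions $x,y$ in different gadgets satisfy
$$\ell(x,y)\le7\eta.\tag{7}$$

Call a terminal *high* if $g\ge q-3\eta$ there, and write $x'$ for the companion of a terminal $x$. For terminals $x,y$ of one gadget, the path $x,x',y',y$ yields
$$g(x)+g(y)+\eta\ge\min\{g(x)+q-2\eta,\ 2q-3\eta,\ g(y)+q-2\eta\}.$$
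In each case $x$ or $y$ is high. So every gadget has at most one terminal that is not high. For each variable, declare false one literal whose terminal is high.

Suppose that some clause is not satisfied. It has two high terminals $y,z$. The terminals $x,w$ of the corresponding literals are high and lie in different gadgets. Consider the path
$$x',\,x,\,y,\,y',\,z',\,z,\,w,\,w'.$$
On the edges $xy$ and $zw$,
$$\ell\ge(-4-\eta)+(3-3\eta)+(2-3\eta)=1-7\eta.$$
On the other edges, $\ell\ge4-5\eta$. Therefore $\ell(x',w')\ge1-7\eta>7\eta$, contrary to (7).

We conclude that $\varepsilon=6$ if the formula is satisfiable, and $\varepsilon\ge6+\frac1{14}=\frac{85}{84}\cdot6$ otherwise. ∎

## 5. APPROXIMATE SOLUTIONS

We return to an arbitrary number $k$ of trees. The input $t_1$ is itself a tree within distance $\varepsilon$ of an optimal consensus. By Proposition 1, some height function of $t_1$ is therefore within $\varepsilon/2$ of a height function of that consensus. We guess the former and then correct it.

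Fix a height function $r$ of $t_1$. For $f\in\mathbb R^X$, put
$$w_f(x,y)=u^r(x,y)-\max\{f(x),f(y)\},$$
$$\Phi(f)(x)=\max_{y\ne x}\ \max\Bigl\{v^r(x,y)-(w_f)_*(x,y),\ \ f(y)+2\bigl(r(y)-r(x)-u(x,y)\bigr)\Bigr\}.$$
The map $\Phi$ is isotone and commutes with adding constants. One evaluation costs $O(n^2)$ operations.

**LEMMA 4.** *If $\Phi(f)\prec f+\lambda$, then $h=r+f/2$ and $c=\lambda/2$ satisfy (2) and (3).*

*Proof.* Use the first term of $\Phi$ at both $x$ and $y$, and average the two inequalities. This gives $v^h\prec(w_f)_*+\lambda$. Since $w_f\prec u^h$, condition (2) follows. The second term of $\Phi$ gives (3) after division by 2. ∎

**LEMMA 5.** *Let $g$ be a height function of an optimal consensus $t$, and suppose that $\|g-r\|\le\sigma/2$, where $\sigma\ge\varepsilon$. Then $f=g-r+\sigma/2$ satisfies $0\prec f\prec\sigma$ and $\Phi(f)\prec f+2\varepsilon+\sigma$.*

*Proof.* The bounds on $f$ are immediate. Take a path from $x$ to $y$ realizing $(w_f)_*(x,y)$. By (1), it has an edge $zz'$ with $t^g(x,y)\le t^g(z,z')$. Since $v-\varepsilon\prec t\prec u+\varepsilon$ and $f$ is nonnegative,
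$$v^r(x,y)-f(x)-f(y)\le u^r(z,z')-f(z)-f(z')+2\varepsilon\le(w_f)_*(x,y)+2\varepsilon.$$
As $f(y)\le\sigma$, this bounds the first term of $\Phi(f)(x)$. The second term, less $f(x)$, equals
$$\bigl(g(y)-g(x)-u(x,y)\bigr)+\bigl(r(y)-r(x)-u(x,y)\bigr).$$
By Lemma 1 this is at most $(t-u)(x,y)+(t_1-u)(x,y)$, and hence at most $\varepsilon+\Delta\le3\varepsilon\le2\varepsilon+\sigma$. ∎

To solve $\Phi(f)\prec f+\lambda$ with nearly optimal $\lambda$, we take a minimum of shifted iterates. This device is standard for isotone maps that commute with constants; see Gaubert and Gunawardena (2004).

Fix an integer $N\ge1$. Call a point of the tree of $t_1$ a *candidate* if it lies on an edge at distance $j\Delta/N$ from one of its ends, for some $j\in\{0,\dots,N\}$. All vertices count as candidates. For each candidate, with height function $r$, perform the following steps.

1. Compute $f_0=0$ and $f_j=\Phi(f_{j-1})$ for $j=1,\dots,N$.
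2. Set $\lambda=\frac1N\max_x f_N(x)$ and $\hat f=\min_{0\le j<N}(f_j-j\lambda)$.
3. Form the tree metric of Lemma 2 with $h=r+\hat f/2$ and $c=\lambda/2$.

Return the tree metric with the smallest error.

**PROPOSITION 4.** *For any $k$ tree metrics on the same $n$ elements, this algorithm uses $O(kn^2+N^2n^3)$ arithmetic operations and returns a tree metric $\hat t$ with*
$$\delta(A,\hat t)\le\Bigl(\frac32+\frac5N\Bigr)\varepsilon.$$

*Proof.* Computing $u$ and $v$ takes $O(kn^2)$ operations. There are $O(Nn)$ candidates, and each requires $O(Nn^2)$ operations.

For every candidate, $f_N-N\lambda\prec0=f_0$. Hence
$$\Phi(\hat f)\prec\min_{0\le j<N}(f_{j+1}-j\lambda)=\lambda+\min_{1\le j\le N}(f_j-j\lambda)\prec\lambda+\hat f.$$
By Lemmas 4 and 2, step 3 produces a tree metric with error at most $\lambda/2$.

Apply Proposition 1 to $t_1$ and an optimal consensus, with $\eta=\varepsilon\le\Delta$. The resulting root of the first tree is within $\Delta/N\le2\varepsilon/N$ of a candidate. For this candidate, Lemma 5 applies with $\sigma=(1+4/N)\varepsilon$. With $f$ as in that lemma,
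$$f_N\prec\Phi^N(f)\prec f+N(2\varepsilon+\sigma)\prec\sigma+N(2\varepsilon+\sigma).$$
Therefore
$$\frac\lambda2\le\varepsilon+\frac\sigma2\Bigl(1+\frac1N\Bigr)=\Bigl(\frac32+\frac5{2N}+\frac2{N^2}\Bigr)\varepsilon\le\Bigl(\frac32+\frac5N\Bigr)\varepsilon.\qquad∎$$

Unless P = NP, the infimum of the factors achievable in polynomial time thus lies between $85/84$ and $3/2$. We have not determined its exact value.
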